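# Lossless Linear Scores and the Data Needed to Learn Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam [2] showed that $K-1$ linear scores support an exact $K$-class omnipredictor for the matching losses of strongly convex entropies. For $K\ge4$, their learner uses $O_K(\varepsilon^{-(K-1)})$ labels. We show that $K-1$ scores can preserve much more, and that finding them takes only polynomially many labels.

Whenever the features have a density and a finite mean, there are $K-1$ scores whose Bayes forecast is exactly calibrated and exactly multiaccurate. Reconstructing the features from these scores does not increase any matching loss of any linear model.

For bounded features, $O(1/\varepsilon)$ random scores support $\varepsilon$-omniprediction for every $K$. No learner improves this count by more than a constant factor until its sample size is exponential in $K$. Nevertheless, $K-1$ scores can be learned from $\widetilde O(K/\varepsilon^4)$ labels and $\widetilde O_K(\varepsilon^{-(K-1)/2}+\varepsilon^{-4})$ unlabeled points. For every fixed $K\ge9$, this total is optimal up to logarithms, even if all points are labeled. In contrast, a Lipschitz forecast needs $\Omega_K(\varepsilon^{-(K-1)})$ labels when $K\ge4$. This determines the exponent left open in [2] for their architecture.

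## 1 Introduction

An omnipredictor is trained once and then converted, for each loss in a family, into decisions that compete with the best comparator for that loss [5]. Against linear comparators, one would like a forecast of the form
$$p(x)=\rho(Wx).$$
The rows of $W$ define the *scores*, and $\rho$ is the *link*. These two parts play different roles. A later user can refit the link, but cannot recover information that the scores have discarded.

Hu, Tian, and Yang [8] asked whether one score is enough for binary labels. Bateni et al. [2] proved that it is, and that $K-1$ scores are necessary and sufficient for $K$ classes. Their learner fits the scores and the link together, at a cost in labels that is exponential in $K$. This leaves two questions about the scores themselves. How much can $K-1$ scores preserve? Does the exponential cost belong only to the link, or must it be paid just to find the scores? We answer both.

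### 1.1 Main theorems

We first state the population theorem, then four results on learning the scores, and finally a lower bound for learning the link.

Put $m=K-1$, $u=\mathbf 1/K$, and $H=\mathbf 1^\perp\subset\mathbb R^K$, and let $\Delta_K$ be the probability simplex. For a random pair $(X,Y)\in\mathbb R^d\times[K]$ and a linear map $W$, the *Bayes forecast* of the scores is
$$P_W=\mathbb E[e_Y\mid WX].$$
It is always calibrated, meaning that $\mathbb E[e_Y\mid P_W]=P_W$. A closed proper convex function $G:H\to\mathbb R\cup\{+\infty\}$ defines the matching loss
$$\ell_G(a,y)=G(a)-\langle e_y-u,a\rangle .$$

**Lossless scores.**

**Theorem 1.1 (Exact calibrated multiaccuracy).** *Suppose $X$ has a Lebesgue density and $\mathbb E\|X\|<\infty$.*

*(a) There is a linear map $W$ of rank at most $K-1$ with*
$$\mathbb E[(e_Y-P_W)X^\top]=0 .$$
*The reconstruction $\widehat X=\mathbb E[X\mid WX]$ satisfies, for every $G$ and every linear $V:\mathbb R^d\to H$,*
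$$\mathbb E\,\ell_G(V\widehat X,Y)\le \mathbb E\,\ell_G(VX,Y).\tag{1}$$

*(b) More generally, for any continuous $h_1,\dots,h_r:\Delta_K\to\mathbb R^K$, there is a linear map $W$ of rank at most $r$ with*
$$\mathbb E\big[\langle h_i(P_W),e_Y-P_W\rangle X\big]=0\qquad(i=1,\dots,r).$$

**Sufficient scores.** For learning we use the losses of [2]. Let $\mathcal E_\beta$ consist of the continuous, $1/\beta$-strongly convex functions on $\Delta_K$ that are differentiable within each face. For $\Phi\in\mathcal E_\beta$, let $\ell_\Phi$ be the matching loss of
$$G_\Phi(a)=\max_{q\in\Delta_K}\{\langle q-u,a\rangle-\Phi(q)\}.$$
Define
$$\operatorname{Reg}(W)=\sup_{\Phi\in\mathcal E_\beta}\Big\{\inf_{f}\mathbb E\,\ell_\Phi(f(WX),Y)-\inf_{\|V\|_F\le R}\mathbb E\,\ell_\Phi(VX,Y)\Big\},$$
where $f$ ranges over measurable maps into $H$. Call $W$ *$\varepsilon$-sufficient* if $\operatorname{Reg}(W)\le\varepsilon$. Equivalently, some link makes $\rho\circ W$ an $\varepsilon$-omnipredictor.

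The remaining theorems assume $\|X\|\le L$ and need no density. The lower bounds fix $L=R=\beta=2$ and allow randomized learners. They use only *smooth* entropies, by which we mean members of $\mathcal E_2$ whose gradient is $2$-Lipschitz and has norm at most $2$.

**Theorem 1.2 (Random scores).** *Let $W\in\mathbb R^{r\times d}$ have independent standard Gaussian entries. For every $K$ and every law of $(X,Y)$, with probability at least $1-e^{-r/64}$,*
$$\operatorname{Reg}(W)\le 2048\,\beta L^2R^2/r .$$

**Theorem 1.3 (Small samples do not beat random scores).** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$ and $0<\varepsilon\le c/K$. Suppose a learner sees*
$$n\le c\left(\frac{c}{K\varepsilon}\right)^{(K-1)/4}$$
*labeled examples and returns $W$ of rank at most $c/\varepsilon$. Then, for some law with $d=O(1/\varepsilon)$, we have $\operatorname{Reg}(W)>\varepsilon$ with probability at least $1/2$. This law is realizable: $\mathbb E[e_Y\mid X]=u+\nabla G_\Phi(VX)$ for a smooth $\Phi$ and some $\|V\|_F\le R$.*

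**Learning the minimum number of scores.** Below, $\widetilde O$ hides powers of $\log(K/(\varepsilon\delta))$ and constants depending on $\beta,L,R$.

**Theorem 1.4 (Polynomially many labels).** *Let $0<\varepsilon,\delta\le1/2$ and $d_\star=\min\{d,\varepsilon^{-2}\}$. There is a finite-search learner that, for every law and with probability at least $1-\delta$, returns an $\varepsilon$-sufficient map of rank at most $K-1$. It uses*
$$\widetilde O\!\left(\frac{Kd_\star}{\varepsilon^2}\right)\text{ labeled and }\ \widetilde O\!\left(\Big(\frac{CK}{\varepsilon}\Big)^{(K-1)/2}+\frac{K^2d_\star}{\varepsilon^2}\right)\text{ unlabeled examples},$$
*where $C$ depends only on $\beta,L,R$. Moreover, there is one decoder $\mathcal D$, determined by the learner's computation and the feature marginal, such that*
$$\mathbb E\,\ell_\Phi(V\mathcal D(WX),Y)\le\mathbb E\,\ell_\Phi(VX,Y)+\varepsilon\qquad(\Phi\in\mathcal E_\beta,\ \|V\|_F\le R).$$

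**Theorem 1.5 (Matching lower bound on the total sample).** *Fix $K\ge2$ and $d=K$. Suppose that, for every law, a learner returns an $\varepsilon$-sufficient map of rank at most $K-1$ with probability at least $2/3$. Then it needs*
$$\Omega_K\big(\varepsilon^{-(K-1)/2}/\log(1/\varepsilon)\big)$$
*examples, even if all of them are labeled.*

**Learning a Lipschitz link.**

**Theorem 1.6 (Optimal exponent for Lipschitz forecasts).** *Fix $K\ge4$ and $B<\infty$. Suppose a learner returns a $B$-Lipschitz forecast $p:\mathbb R^{K-1}\to\Delta_K$. Suppose that, for every law, with probability at least $2/3$,*
$$\mathbb E\,\ell_\Phi(\nabla\Phi(p(X)),Y)\le\inf_{\|V\|_F\le R}\mathbb E\,\ell_\Phi(VX,Y)+\varepsilon$$
*for all smooth $\Phi$. Then it needs $\Omega_{K,B}(\varepsilon^{-(K-1)})$ labels, even if it knows the feature marginal.*

### 1.2 Significance and comparison

**A stronger guarantee from the same number of scores.** Calibrated multiaccuracy is the standard sufficient condition for matching-loss omniprediction [4]. The proof in [2] reaches $K-1$ scores by replacing it with a weaker, one-sided condition. Theorem 1.1 shows that the full condition can be met at that score count with zero error. The count is optimal by the lower bound in [2].

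Inequality (1) needs neither curvature of the loss nor a norm bound on the comparator. It also covers bounded actions. For features with a density, this answers the multiclass bounded-action question of [2].

**The number of scores that can be learned.** Fix a sample budget $\varepsilon^{-q}$ and any $K>4q+1$. By Theorems 1.2 and 1.3, the smallest achievable number of scores is $\Theta(1/\varepsilon)$, although $K-1$ scores exist. Within this budget, a random matrix drawn without looking at the data is optimal up to a constant factor.

**Unlabeled data remove the exponential label cost.** Theorem 1.4 shows that the obstacle is ignorance of the feature marginal. Take $K=\lfloor c/(2\varepsilon)\rfloor$. A supervised learner needs $2^{\Omega(1/\varepsilon)}$ labels to find $K-1$ sufficient scores. With unlabeled data, $\widetilde O(\varepsilon^{-5})$ labels are enough. By Theorems 1.4 and 1.5, the optimal exponent of the total sample is $(K-1)/2$ for $K\ge9$, and for $K\ge5$ when $d\ge K$ is fixed.

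| Data | Scores | Theorem |
|---|---|---|
| None | $O(1/\varepsilon)$ suffice | 1.2 |
| At most $c\,(c/(K\varepsilon))^{(K-1)/4}$ examples | $\Omega(1/\varepsilon)$ are needed | 1.3 |
| At most $c_K\varepsilon^{-(K-1)/2}/\log(1/\varepsilon)$ examples | More than $K-1$ are needed | 1.5 |
| $\widetilde O(K/\varepsilon^4)$ labels and $\widetilde O_K(\varepsilon^{-(K-1)/2}+\varepsilon^{-4})$ unlabeled points | $K-1$ suffice | 1.4 |
| Population law with a density | $K-1$ suffice, with zero error for every $G$ | 1.1 |

**Limits of the results.** Theorem 1.1 gives no slope bound on the link, whereas [2] does. Theorem 1.4 learns the scores and not the link. Theorem 1.6 shows that this distinction is necessary for Lipschitz links, and that the $O_K(\varepsilon^{-(K-1)})$ bound of [2] is tight for them. Our learner does not run in polynomial time, and its label exponent is not claimed to be optimal.

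### 1.3 Related work

**Multiclass omniprediction.** Hu, Tian, and Yang [9] learn omnipredictors for generalized linear losses from about $\varepsilon^{-(K+1)}$ examples. Rivkin, Okoroafor, and Kim [17] improve the exponent to $\max\{K-1,(K+2)/2\}$. They prove this exponent tight for the class of all Lipschitz losses by hiding signs at many contexts. Theorem 1.6 also hides signs, but it uses only smooth matching losses and exploits the continuity of the forecast. Lu, Noarov, and Roth [13] study the sample complexity of calibrated multiaccuracy. These works do not limit the number of scores.

**Sufficient dimension reduction.** Theorem 1.1(a) can be written as $\mathbb E[X\mid Y]=\mathbb E[\widehat X\mid Y]$. This is the inverse regression equation of Li and Dong [11]. It is known to have a solution of rank at most $K-1$ when $Y$ depends on $X$ through $K-1$ scores, or when conditional means of $X$ are linear [11, 12]. We need neither assumption. Random projections for a single prediction task are studied in [1, 15]. Theorem 1.2 treats all losses in $\mathcal E_\beta$ on one event, with no dependence on $K$.

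**Borrowed tools.** Choosing scores as a fixed point of a residual field is the idea of [2]. We replace Brouwer's theorem by the subspace fixed-point theorem from the theory of incomplete markets [7, 10]. Robins and Ritov [18] showed that knowing the design can remove a curse of dimensionality. Correlated perturbations that are invisible in a single observation appear in [19]. Moment matching for Poisson counts follows [21, 22]. Our partition is related to the dyadic argument of Dudley [3].

**Organization.** Section 2 records basic inequalities and consequences. Section 3 explains the ideas, and Section 4 specifies the learner. Appendices A–C prove the upper bounds, and Appendices D and E prove the lower bounds.

## 2 Model, Examples, and Consequences

### 2.1 The risk of a score map

Write $Z=e_Y-u$ and $\eta=\mathbb E[e_Y\mid X]$, so $\|Z\|\le1$. For $\Phi\in\mathcal E_\beta$, the function $G_\Phi$ is convex and $1$-Lipschitz, with a $\beta$-Lipschitz gradient. Biconjugation gives $\inf_a\{G_\Phi(a)-\langle q-u,a\rangle\}=-\Phi(q)$. Hence
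$$\inf_f\mathbb E\,\ell_\Phi(f(WX),Y)=-\mathbb E\,\Phi(P_W).\tag{2}$$

Let $P$ and $P'$ be conditional means of $e_Y$, with $P'$ conditioned on a larger $\sigma$-field. Jensen's inequality for $\Phi-\|\cdot\|^2/(2\beta)$ gives
$$\mathbb E\,\Phi(P')-\mathbb E\,\Phi(P)\ge\frac1{2\beta}\mathbb E\|P'-P\|^2.\tag{3}$$
Finally, $G_\Phi(VX)\ge\langle P_W-u,VX\rangle-\Phi(P_W)$. Together with (2), this gives
$$\operatorname{Reg}(W)\le R\,\big\|\mathbb E[(e_Y-P_W)X^\top]\big\|_F.\tag{4}$$

### 2.2 Consequences of the exact theorem

**Gaussian features.** If $X\sim N(0,\Sigma)$, the least-squares matrix $W=\mathbb E[ZX^\top]\Sigma^{-1}$ satisfies Theorem 1.1(a), and $\widehat X$ is linear in the scores. For a general density the reconstruction is nonlinear. Given $W$, it still depends only on the feature marginal.

**Bounded actions.** Suppose actions must lie in a compact convex set containing the comparator actions. Set $G=+\infty$ outside this set. The Bayes action for $P_W$ is optimal among functions of $WX$, so it is at least as good as $V\widehat X$. By (1), $P_W$ is an exact omnipredictor for all such action sets and losses at once.

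**Other convex losses.** Let $\ell(a,y)$ be convex in $a$, with a continuous Bayes action $k(q)$. Suppose it has continuous subgradients $\gamma(q,y)$ at $k(q)$ with $\sum_yq_y\gamma(q,y)=0$. Each coordinate of $\gamma$ then has the form $\langle h(q),e_y-q\rangle$. If these coordinates span a space of dimension $r$ as $\ell$ ranges over a family, Theorem 1.1(b) provides $r$ scores with
$$\mathbb E\,\ell(VX,Y)-\mathbb E\,\ell(k(P_W),Y)\ge\mathbb E\langle\gamma(P_W,Y),VX-k(P_W)\rangle=0$$
for the whole family. Taking the $h_i$ to be monomials gives exact low-degree multicalibration [6] against linear functions.

## 3 Our Approach and Techniques

### 3.1 The upper bounds: move the smoothing to the features

**Solve only outside the score space.** The residual $e_Y-P_W$ is automatically uncorrelated with the scores. What remains is $m(d-m)$ equations, and this is also the dimension of the manifold of $m$-dimensional subspaces. The subspace fixed-point theorem solves exactly such a system.

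**Avoid estimating the link.** Conditional expectation is self-adjoint, so
$$\mathbb E[(e_Y-P_W)X^\top]=\mathbb E[Z(X-\widehat X)^\top].$$
The left side involves a nonparametric regression of the labels. The right side is linear in the labels, and its nonparametric part can be estimated from unlabeled data.

**Use coarse cells.** We estimate $\widehat X$ by averaging over cells in score space. Replacing $X$ by its cell average would cost an error proportional to the cell diameter. We instead keep the scores exactly and average only the discarded coordinates. The error is then quadratic in the diameter, so about $\varepsilon^{-m/2}$ cells suffice.

### 3.2 The lower bounds: correlations that one example cannot reveal

Place many small clusters in feature space. Within a cluster, let an extra coordinate $z$ affect the label. A hidden sign shifts the mean of $z$ and shifts the label probability in the opposite direction. A smooth link can absorb the label shift, so a linear comparator benefits from $z$. After averaging over the sign, however, a single example shows no dependence on $z$ at all. Until two examples fall in one cluster, the learner cannot tell which of $\Theta(1/\varepsilon)$ coordinates matters. This proves Theorem 1.3.

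For Theorem 1.5 we also neutralize repeated visits. We add heavy clusters of small total mass, in some of which the effect of $z$ is reversed. Their weights cancel all low-order collision statistics, so the sample size must be nearly the number of clusters.

## 4 Learning the Scores from Few Labels

Rescale so that $L=R=1$, replacing $G$ by $G(LR\,\cdot)/(LR)$ and $\beta$ by $\max\{1,\beta LR\}$. We use only that $G$ is convex and $1$-Lipschitz, with a $\beta$-Lipschitz gradient. It suffices to achieve error $O(\varepsilon)$.

**Step 1: reduce the dimension.** If $d>\varepsilon^{-2}$, estimate $\mathbb E XX^\top$ from $O(\varepsilon^{-4}\log(1/\delta))$ unlabeled points. Project onto the empirical eigenvectors with eigenvalue above $\varepsilon^2$. Now $d\le d_\star$. If $d\le m$, return these coordinates.

**Step 2: partition the score space on a net.** Let $h$ be the largest power of two with $h^2\le\varepsilon/(\beta m)$, and put $\tau=\varepsilon h/\sqrt m$. Take a $\tau/2$-net $\Pi_1,\dots,\Pi_J$ of the rank-$m$ orthogonal projections in operator norm, with $J\le(1+8/\tau)^{md}$. Write $\Pi_j=W_j^\top W_j$, where $W_j$ has $m$ orthonormal rows. Put
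$$S_j=W_jX+\zeta\in[-2,2)^m,$$
where $\zeta$ is independent and uniform on $[-h,h]^m$.

For each $j$, apply Lemma C.1 to unlabeled copies of $(S_j,X)$, using the same points for all $j$. It returns a partition of $[-2,2)^m$ and an estimate $\bar x_j(s)$ of the mean of $X$ on the cell containing $s$.

**Step 3: use the labels.** From $n$ labeled examples and fresh noise, compute
$$\widehat g_j=\frac1n\sum_{i=1}^nZ_i\big(X_i-\bar x_j(W_jX_i+\zeta_i)\big)^\top .$$

**Step 4: choose the subspace.** Let the weights $\alpha_j(\Pi)$ be proportional to $(\tau-\|\Pi-\Pi_j\|_{\rm op})_+$ and sum to one. Put $\widehat g(\Pi)=\sum_j\alpha_j(\Pi)\widehat g_j$. Enumerate a countable dense set of rank-$m$ projections until
$$\|\widehat g(\Pi)(I-\Pi)\|_F\le\varepsilon .\tag{5}$$
Return a matrix $W$ with $m$ rows and $W^\top W=\Pi$.

Appendix C proves that the search stops and that its output is sufficient.

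## 5 Further Questions

What is the optimal number of labels in Theorem 1.4, and what is the total sample exponent for $K\le8$ in unbounded dimension? How does that exponent change as the allowed number of scores grows from $K-1$ to $c/\varepsilon$? Our two lower bounds have exponents that differ by a factor of two. Finally, which laws without a density satisfy Theorem 1.1?

## Appendix A. Proof of the exact theorem

For $1\le r<d$, let $\mathrm{Gr}_r$ be the set of rank-$r$ orthogonal projections on $\mathbb R^d$.

**Lemma A.1 (Subspace fixed point [7, 10]).** *For continuous maps $v_1,\dots,v_r:\mathrm{Gr}_r\to\mathbb R^d$, there is $\Pi\in\mathrm{Gr}_r$ with $(I-\Pi)v_i(\Pi)=0$ for all $i$.*

We recall the reason. The tuple $((I-\Pi)v_i(\Pi))_i$ is a section of a vector bundle of rank $r(d-r)=\dim\mathrm{Gr}_r$. For the constant maps $v_i=e_i$, it has exactly one zero, and that zero is transversal. The mod 2 Euler number is therefore one, so every continuous section has a zero.

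**Lemma A.2 (Continuity of the Bayes forecast).** *If $X$ has a density and $\Pi_n\to\Pi$ in $\mathrm{Gr}_r$, then $\mathbb E\|P_{\Pi_n}-P_\Pi\|\to0$.*

*Proof.* Write $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^K$. For a nonnegative $f\in L^1(\mathbb R^d;\mathbb R^K)$ and $s\in\operatorname{range}\Pi$, put
$$F(s)=\int_{\ker\Pi}f(s+t)\,dt,\qquad p=F/|F|,\qquad (T_\Pi f)(x)=|f(x)|\,p(\Pi x),$$
with $0/0=0$. For a second function $f'$, we have $|F|\,|p-p'|\le2|F-F'|$. Decomposing $|f|p-|f'|p'=(|f|-|f'|)p'+|f|(p-p')$ and integrating gives
$$\|T_\Pi f-T_\Pi f'\|_1\le3\|f-f'\|_1 .$$

Choose orthogonal matrices $Q_n\to I$ with $\Pi_n=Q_n\Pi Q_n^\top$. Then $T_{\Pi_n}f=(T_\Pi(f\circ Q_n))\circ Q_n^\top$. Rotations act continuously and isometrically on $L^1$, so $T_{\Pi_n}f\to T_\Pi f$. When $f$ is the joint density of $(X,Y)$, the $L^1$ distance between these two functions equals $\mathbb E|P_{\Pi_n}-P_\Pi|$. ∎

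*Proof of Theorem 1.1.* We begin with (b). If $r\ge d$, take $W=I$. Otherwise define
$$v_i(\Pi)=\mathbb E\big[\langle h_i(P_\Pi),e_Y-P_\Pi\rangle X\big].$$
These maps are continuous by Lemma A.2 and dominated convergence. Conditioning on $\Pi X$ shows that $\Pi v_i(\Pi)=0$ for every $\Pi$. At the projection supplied by Lemma A.1, we also have $(I-\Pi)v_i(\Pi)=0$. Hence every $v_i(\Pi)$ vanishes.

For (a), take the $h_i$ to be constants forming a basis of $H$. Since $e_Y-P_W\in H$, this gives $\mathbb E[(e_Y-P_W)X^\top]=0$. Therefore
$$\mathbb E[Z\widehat X^\top]=\mathbb E[(P_W-u)X^\top]=\mathbb E[ZX^\top].$$
Thus the linear terms on the two sides of (1) agree. Conditional Jensen gives $\mathbb E\,G(V\widehat X)\le\mathbb E\,G(VX)$. These expectations are well defined because $G$ has an affine minorant. ∎

## Appendix B. Proof for random scores

*Proof of Theorem 1.2.* Reveal the rows $w_1,\dots,w_r$ in order. Let $P_t$ and $x_t$ be the Bayes forecast and the regret of the first $t$ scores. Put $g_t=\mathbb E[(e_Y-P_t)X^\top]$ and $\Sigma=\mathbb EXX^\top$. By (2), (3), and (4),
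$$x_t\le R\|g_t\|_F,\qquad x_{t+1}\le x_t-\frac1{2\beta}\mathbb E\|P_{t+1}-P_t\|^2.$$
For $w=w_{t+1}$, we have $g_tw=\mathbb E[(P_{t+1}-P_t)\,w^\top X]$. Cauchy–Schwarz gives
$$\|g_tw\|^2\le (w^\top\Sigma w)\,\mathbb E\|P_{t+1}-P_t\|^2 .$$

Call the step *good* if $\|g_tw\|^2\ge\|g_t\|_F^2/4$ and $w^\top\Sigma w\le16L^2$. Given the earlier rows, $\|g_tw\|^2$ has mean $\|g_t\|_F^2$ and second moment at most $3\|g_t\|_F^4$. By the Paley–Zygmund inequality, the first condition holds with probability at least $3/16$. By Markov's inequality, the second fails with probability at most $1/16$. Each step is therefore good with conditional probability at least $1/8$. A Chernoff bound gives at least $r/16$ good steps with probability at least $1-e^{-r/64}$.

If $x_r\le0$, we are done. Otherwise all the $x_t$ are positive, and they are nonincreasing. At a good step, $x_{t+1}\le x_t-x_t^2/(128\beta L^2R^2)$. Hence $1/x_t$ increases by at least $1/(128\beta L^2R^2)$. Summing over the good steps proves the bound. ∎

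## Appendix C. Analysis of the learner

We use Hoeffding's inequality in Hilbert space [16]. A sum of independent centered vectors with norms at most $b_i$ has norm at most $(2t\sum_ib_i^2)^{1/2}$, except with probability $2e^{-t}$.

### C.1 A partition adapted to the feature marginal

For a power of two $h\le1/2$, put
$$M=(4/h)^{\max\{m,2\}},\qquad \kappa=16\ln M,\qquad T=\log_2(8/h).$$

**Lemma C.1 (Small cells with accurate means).** *Let $(S,X,Z)$ satisfy $S\in[-2,2)^m$ and $\|X\|,\|Z\|\le1$. Let $t\ge1$, $0<\varepsilon\le1/2$, and*
$$n_0\ge T^2\kappa\,(M+t/\varepsilon^2)+256\,Tt/h^2 .$$
*From $Tn_0$ independent copies of $(S,X)$, one can compute a finite partition of the cube and a vector $\bar x_A$ of norm at most one for each cell $A$, with the following property. Let $A(S)$ be the cell of a fresh $S$, and let $\mu_A=\mathbb E[X\mid S\in A]$, with $\mu_A=0$ on null cells. With probability at least $1-5Te^{-t}$,*
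$$\mathbb E\operatorname{diam}(A(S))^2\le5mh^2,\qquad\big\|\mathbb E[Z(\bar x_{A(S)}-\mu_{A(S)})^\top]\big\|_F\le4\varepsilon .$$

*Proof.* Split the sample into $T$ batches of size $n_0$, and let $U_0$ be the whole cube. At level $i=1,\dots,T$, divide the cube into $M_i=(4/h_i)^m$ subcubes of side $h_i=2^{i-1}h$. Call their intersections with $U_{i-1}$ *candidates*. Each candidate $A$ hit by batch $i$ becomes a cell, and $\bar x_A$ is the mean of the features from that batch that fall in it. Let $U_i$ be the union of the other candidates. Finally, make $U_T$ a cell with estimate zero.

*Undersampled candidates.* Fix a level and condition on the earlier batches. Let $p_A$ and $n_A$ be the probability and the count of a candidate. Call it *deficient* if $p_A>\kappa/n_0$ and $n_A<n_0p_A/2$.

Consider a set $\mathcal B$ of candidates, each with $p_A>\kappa/n_0$, of total mass $p_{\mathcal B}$. By a Chernoff bound on their total count, they are all deficient with probability at most $e^{-n_0p_{\mathcal B}/8}$. The sum of these bounds over sets with $p_{\mathcal B}>16t/n_0$ is at most
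$$e^{-t}\sum_{\mathcal B}e^{-n_0p_{\mathcal B}/16}\le e^{-t}(1+1/M)^M\le e^{1-t}.$$
Outside an event of this probability, the deficient mass is at most $16t/n_0$. Consequently,
$$\Pr(S\in U_i)\le(\kappa M_i+16t)/n_0 .$$

*Diameters.* Cells formed at level $i+1$ lie in $U_i$ and have squared diameter at most $4mh_i^2$. Since $h_i^2M_i\le h^2M$ and $h_i\le4$,
$$\mathbb E\operatorname{diam}(A(S))^2\le mh^2+\sum_{i=1}^T4mh_i^2\Pr(S\in U_i)\le mh^2+\frac{4mT(\kappa h^2M+256t)}{n_0}\le5mh^2 .$$

*Means.* Put $z_A=\mathbb E[Z\mathbf 1_{\{S\in A\}}]$, so $\|z_A\|\le p_A$. The error matrix is $\sum_Az_A(\bar x_A-\mu_A)^\top$. At each level, the deficient cells contribute at most $32t/n_0$.

For the other cells at that level, condition also on which candidate, if any, contains each point of the batch. The features are then independent, with mean $\mu_A$ in cell $A$. The contribution is a sum of independent centered terms, of which $n_A$ have norm at most $2p_A/n_A$. These cells satisfy $p_A/n_A\le\kappa/n_0$, so the squared norm bounds sum to at most $4\kappa/n_0$. Their contribution is therefore at most $\sqrt{8\kappa t/n_0}$, except with probability $2e^{-t}$.

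Including $U_T$, the total error is at most
$$T\Big(\frac{32t}{n_0}+\sqrt{\frac{8\kappa t}{n_0}}\Big)+\frac{\kappa+16t}{n_0}\le4\varepsilon .$$
The failure probabilities sum to at most $5Te^{-t}$. ∎

### C.2 Proof of Theorem 1.4

**Dimension reduction.** With probability at least $1-\delta/2$, the estimate in Step 1 has Frobenius error at most $\varepsilon^2$. Its trace is at most one, so at most $\varepsilon^{-2}$ directions are kept. The discarded component $X'$ satisfies $\|\mathbb EX'X'^\top\|_{\rm op}\le2\varepsilon^2$. Thus $\mathbb E\|VX'\|\le\sqrt2\,\varepsilon$ whenever $\|V\|_F\le1$. The losses are $2$-Lipschitz, so this step changes each comparator risk by at most $3\varepsilon$. From now on, $X$ denotes the retained component.

**Estimation.** Take $t=\ln(14JT/\delta)=\widetilde O(Kd_\star)$ and $n=\lceil t/\varepsilon^2\rceil$. We have $\kappa=\widetilde O(K)$ and $M\le(CK/\varepsilon)^{\max\{m,2\}/2}$. Hence $n$ and $Tn_0$ obey the stated sample bounds, after increasing $C$.

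Let $\mu_j(s)$ be the population mean of $X$ on the cell of partition $j$ that contains $s$. Put
$$X^{(j)}=\mu_j(S_j),\qquad g_j=\mathbb E[Z(X-X^{(j)})^\top].$$
Apply Lemma C.1, Hoeffding's inequality for the labeled sample, and a union bound. With probability at least $1-\delta/2$, every $j$ satisfies the diameter bound and
$$\|\widehat g_j-g_j\|_F\le10\varepsilon .\tag{6}$$

**The search stops.** The map $\widehat g$ is continuous, and its columns lie in $H$. Apply Lemma A.1 to $v_i(\Pi)=\widehat g(\Pi)^\top b_i$, where $b_1,\dots,b_m$ is a basis of $H$. This gives a projection with $\widehat g(\Pi)(I-\Pi)=0$. So (5) holds on a nonempty open set.

**The decoder.** Fix the selected $\Pi$ and write $\alpha_j=\alpha_j(\Pi)$. Define
$$\mathcal D(Wx)=\Pi x+(I-\Pi)\sum_j\alpha_j\,\mathbb E_\zeta\,\mu_j(W_j\Pi x+\zeta).$$
This depends on $x$ only through $Wx$. If $\alpha_j>0$, then
$$\|W_jx-W_j\Pi x\|=\|W_j(\Pi_j-\Pi)x\|\le\tau .$$
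Shifting $\zeta$ by such a vector changes its law by at most $\sqrt m\,\tau/(2h)=\varepsilon/2$ in total variation. Hence $\mathcal D(WX)$ is within distance $\varepsilon$ of $\sum_j\alpha_j\mathbb E_\zeta\widetilde X^{(j)}$, where
$$\widetilde X^{(j)}=X^{(j)}+\Pi(X-X^{(j)}).$$
Convexity and Lipschitz continuity give, for every $\|V\|_F\le1$,
$$\mathbb E\,\ell_G(V\mathcal D(WX),Y)\le2\varepsilon+\sum_j\alpha_j\,\mathbb E\,\ell_G(V\widetilde X^{(j)},Y).\tag{7}$$

**The convex term.** Fix $j$ with $\alpha_j>0$. Among functions of the cell, $W_jX^{(j)}$ is the best mean-square predictor of $W_jX$. Comparing it with any fixed point of the cell gives
$$\mathbb E\|W_j(X-X^{(j)})\|^2\le2\cdot5mh^2+2mh^2=12mh^2 .$$
Therefore $\mathbb E\|\Pi(X-X^{(j)})\|^2\le24mh^2+8\tau^2\le32\varepsilon/\beta$.

Expand $G$ at $VX^{(j)}$. The first-order term has mean zero, because $X-X^{(j)}$ is centered given the cell. Smoothness and conditional Jensen give
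$$\mathbb E\,G(V\widetilde X^{(j)})\le\mathbb E\,G(VX^{(j)})+16\varepsilon\le\mathbb E\,G(VX)+16\varepsilon .$$

**The linear term.** Since $X-\widetilde X^{(j)}=(I-\Pi)(X-X^{(j)})$, (5) and (6) give
$$\sum_j\alpha_j\,\mathbb E\langle Z,V(X-\widetilde X^{(j)})\rangle=\Big\langle V,\ \sum_j\alpha_jg_j(I-\Pi)\Big\rangle_F\le11\varepsilon .$$

Substituting these two estimates in (7) bounds the excess risk by $29\varepsilon$. Including Step 1, the bound is $32\varepsilon$. Neither the good event nor the decoder depends on $G$ or $V$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix D. Lower bounds for learning the scores

### D.1 Entropies with prescribed local shifts

Fix a unit vector $v\in H$ with $\|v\|_\infty\le\sqrt{2/K}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[3/4,\infty)$. On $H$, put
$$f(b)=\langle v,b\rangle\,\chi(\|b\|/C_0).$$
Differentiation gives $\|\nabla f\|=O(1)$ and $\|\nabla^2f\|_{\rm op}=O(1/C_0)$, with constants independent of $K$. Fix an absolute $C_0\ge2$ for which $|f|,\|\nabla f\|\le C_0$ and $\|\nabla^2f\|_{\rm op}\le1/2$.

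Given $s>0$, centers $b_j$ at mutual distance at least $2C_0s$, and signs $\psi_j$, define
$$F(b)=s^2\sum_j\psi_j\,f\big((b-b_j)/s\big).\tag{8}$$
The summands have disjoint supports. Thus $|F|\le C_0s^2$, $\|\nabla F\|\le C_0s$, and $\|\nabla^2F\|_{\rm op}\le1/2$. Within distance $s$ of $b_j$, we have $\nabla F=s\psi_jv$.

In this appendix, take $s=2a$ with $2C_0a\le1$, and put
$$G(b)=\|b\|^2/2-F(b),\qquad \Phi_\psi(q)=G^*(q-u).$$
The Hessian of the conjugate $G^*$ has eigenvalues in $[2/3,2]$. Its gradient has norm at most $1+2C_0a$ on $\Delta_K-u$. Hence $\Phi_\psi$ is smooth.

Suppose $\|b-b_j\|\le2a$ and that
$$q(b)=u+\nabla G(b)=u+b-2a\psi_jv$$
lies in $\Delta_K$. Then $q(b)$ is the maximizer defining $G_{\Phi_\psi}(b)$, and $b=\nabla\Phi_\psi(q(b))$. Under a label distribution $\eta$, the excess of the action $b$ over the Bayes risk is a Bregman divergence of $\Phi_\psi$. Therefore
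$$\mathbb E_{Y\sim\eta}\,\ell_{\Phi_\psi}(b,Y)+\Phi_\psi(\eta)\le\|\eta-q(b)\|^2.\tag{9}$$

Choose the centers in $\{b\in H:\|b\|_\infty\le1/(2K)\}$. Central hyperplane sections of the unit cube have volume at least one [20], so this set has volume at least $K^{-m}$. A ball of radius $4C_0a$ in $H$ has volume at most $(Ca/\sqrt m)^m$. A maximal packing therefore supplies
$$N=\Big\lceil\big(c_0/(a\sqrt K)\big)^m\Big\rceil\tag{10}$$
centers, where $c_0>0$ is absolute.

Both proofs use the following identity for a uniform sign $\psi$. For every $q$ and every $\sigma=\pm1$,
$$\mathbb E_\psi\Big[\Big(1+\frac{\psi z}{2a}\Big)\big(q+\sigma(z-2a\psi)v\big)\Big]=q.\tag{11}$$

### D.2 Proof of Theorem 1.3

**Lemma D.1 (Few scores miss most coordinates).** *Let $z$ be uniform on $[-a,a]^D$, and let $z_E$ be its projection onto a subspace $E$ of dimension $D/10$. At least $5D/9$ indices $t$ satisfy $\mathbb E\operatorname{Var}(z_t\mid z_E)\ge a^2/30$.*

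*Proof.* Put $\nu=a^2/3$ and $\mathcal V=\sum_t\mathbb E\operatorname{Var}(z_t\mid z_E)$. The chain rule for differential entropy and the Gaussian maximum-entropy bound give
$$\frac D2\ln(12\nu)\le\frac{D}{20}\ln(2\pi e\nu)+\frac{9D}{20}\ln\frac{2\pi e\,\mathcal V}{0.9D}.$$
Thus $\mathcal V\ge0.9\,(6/(\pi e))^{10/9}D\nu\ge0.6D\nu$. Each summand is at most $\nu$, so at least $5D/9$ of them are at least $\nu/10$. ∎

**The laws.** Put $D=10\lfloor1/(2500\varepsilon)\rfloor$ and $a=D^{-1/2}$. For $t\in[D]$ and $\psi\in\{\pm1\}^N$, draw an example as follows. Choose a cluster $j$ uniformly from $[N]$. Draw $z\in[-a,a]^D$ with density $1+\psi_jz_t/(2a)$ relative to the uniform law. Set
$$X=(\sqrt K\,b_j,\ z)\in H\times\mathbb R^D,\qquad \eta=u+b_j+(z_t-2a\psi_j)v .$$
Then $\|X\|\le2$. If $c$ is small enough, then $2C_0a\le1$ and $3a\|v\|_\infty\le1/(2K)$, so $\eta\in\Delta_K$.

The comparator $VX=b_j+z_tv$ has $\|V\|_F^2\le2$ and $q(VX)=\eta$. The law is therefore realizable. By (9), this comparator attains the Bayes risk for $\Phi_\psi$.

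**Regret.** Let $W$ have rank at most $D/10$. Then $WX$ is a function of $(j,z_E)$ for a subspace $E$ of dimension $D/10$ that depends only on $W$. Within each cluster, the density of $z$ is at least half the uniform density. For any index $t$ supplied by Lemma D.1 and any $\psi$, (2) and (3) give
$$\operatorname{Reg}(W)\ge\frac14\mathbb E\|\eta-P_W\|^2\ge\frac14\,\mathbb E\operatorname{Var}(z_t\mid j,z_E)\ge\frac{a^2}{240}>\varepsilon .$$

**Indistinguishability.** Draw $t$ and $\psi$ uniformly. If $n\le\sqrt N/10$, the sampled clusters are distinct with probability at least $0.99$. Condition on any list of distinct clusters. Their signs are independent. By (11), each example has a uniform $z$ and an independent label with law $u+b_j$. The sample, and hence $W$, is then independent of $t$.

The learner therefore fails with probability at least $0.99\cdot5/9>1/2$. The same holds for some fixed $(t,\psi)$. Since $a^2=\Theta(\varepsilon)$, (10) gives the stated sample size. ∎

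### D.3 Proof of Theorem 1.5

Fix $K$, let $\varepsilon\to0$, and put $a^2=12(K+2)\varepsilon$. Then $N=\Theta_K(\varepsilon^{-m/2})$.

**The laws.** Give cluster $j$ a weight $\lambda^{(j)}\ge1$ and two signs $\sigma_j,\psi_j$. Choose $j$ with probability proportional to its weight. Draw $(b,z)\in H\times\mathbb R$ from the ball of radius $a$ around $(b_j,0)$, with density $1+\psi_jz/(2a)$ relative to the uniform law. Set
$$X=\sqrt K\,(b,z),\qquad\eta=u+b+\sigma_j(z-2a\psi_j)v .$$
For small $\varepsilon$, we have $\|X\|\le2$ and $\eta\in\Delta_K$. Put $\pi_0=1/(1000(K+2))$. Say that the law has *orientation* $\sigma$ if the clusters with $\sigma_j\ne\sigma$ have total mass at most $\pi_0$.

**No score map serves both orientations.** Suppose the orientation is $\sigma$. Use the entropy $\Phi_{\sigma\psi}$ and the comparator $VX=b+\sigma zv$, which has Frobenius norm one. Its probability $q(VX)$ equals $\eta$ when $\sigma_j=\sigma$, and is within $6a$ of $\eta$ otherwise. By (9), its risk exceeds the Bayes risk by at most $36\pi_0a^2$.

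A map $W$ of rank at most $K-1$ has a unit vector $(k,k_0)\in H\times\mathbb R$ in its kernel. We have
$$\|k+k_0v\|^2+\|k-k_0v\|^2=2,$$
so we may select a sign $\sigma(W)$ with $\|k+\sigma(W)k_0v\|\ge1$.

Suppose the orientation equals $\sigma(W)$. In each cluster with that sign, $\eta$ is affine and changes at rate at least one along $(k,k_0)$. Under the uniform law on the ball, the expected conditional variance along this direction, given the orthogonal coordinates, is $a^2/(K+2)$. The actual density is at least half the uniform density. By (2) and (3),
$$\operatorname{Reg}(W)\ge\frac{(1-\pi_0)a^2}{8(K+2)}-36\pi_0a^2>\frac{a^2}{12(K+2)}=\varepsilon.\tag{12}$$

**Two priors.** Put $J=\lceil\log_2N\rceil$ and $A=400/\pi_0$. For $0\le i\le J$, define
$$\lambda_i=1+Ai^2,\qquad\omega_0=1,\qquad\omega_i=2(-1)^i\binom{2J}{J+i}\Big/\binom{2J}{J}\quad(i\ge1).$$
Then $|\omega_i|\le2$. The central difference of order $2J$ annihilates polynomials of lower degree, so
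$$\sum_{i=0}^J\omega_i\lambda_i^k=0\qquad(0\le k\le J-1).\tag{13}$$

Under the prior indexed by $\sigma=\pm1$, each cluster independently receives type $i$ with probability $|\omega_i|\lambda_i^{-2}/Z_0$, where $Z_0\ge1$ normalizes. A cluster of type $i$ has weight $\lambda_i$, sign $\sigma_j=(-1)^i\sigma$, and an independent uniform sign $\psi_j$.

The expected total weight of the types $i\ge1$ is at most $N\sum_{i\ge1}2/\lambda_i\le4N/A$. The total weight of all clusters is at least $N$. By Markov's inequality, the law has orientation $\sigma$ with probability at least $0.99$.

**Indistinguishability.** Put $\theta=J/(8e\lambda_J)$. Let a cluster of weight $\lambda$ produce a Poisson number of examples with mean $\theta\lambda$. Under either prior, different clusters produce independent data.

For one cluster, let $Q^k_\pm$ be the law of $k$ examples when $\sigma_j=\pm1$, averaged over $\psi_j$. By (11), $Q^k_+=Q^k_-$ for $k\le1$. On the event of $k$ examples, the difference between the data laws under the two priors is
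$$\frac1{Z_0}\sum_i\omega_i\lambda_i^{-2}\,e^{-\theta\lambda_i}\frac{(\theta\lambda_i)^k}{k!}\,\big(Q^k_+-Q^k_-\big).$$
Expand $e^{-\theta\lambda_i}=\sum_l(-\theta\lambda_i)^l/l!$. By (13), all terms with $2\le k+l\le J+1$ vanish. Grouping the rest by $p=k+l$ bounds the total variation distance for one cluster by
$$\sum_{p\ge J+2}\frac{(2\theta\lambda_J)^p}{p!}\le\sum_{p\ge J+2}\Big(\frac{2e\theta\lambda_J}{p}\Big)^p\le4^{-J}.$$
For all clusters together, the distance is at most $N4^{-J}\le1/N$.

**Reduction.** Suppose a learner succeeds with $n\le\theta N/2$ examples. Pool the Poisson data and shuffle them. Given the cluster parameters and the total count, they are independent examples from the law. The count is Poisson with mean at least $\theta N\to\infty$, so it is at least $n$ with probability $1-o(1)$.

Run the learner on the first $n$ examples and guess $-\sigma(W)$. By (12), this identifies the prior with probability at least $2/3-0.01-o(1)$ in both cases. That contradicts the total variation bound. Hence $n>\theta N/2=\Omega_K(N/\log N)$. ∎

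## Appendix E. The lower bound for Lipschitz forecasts

*Proof of Theorem 1.6.* Here $m\ge3$, and constants may depend on $K$ and $B$. We use a standard consequence of Dudley's entropy bound [14]. For any $n$ points in a fixed cube in $\mathbb R^m$ and independent uniform signs $\xi_i$,
$$\mathbb E\sup_g\Big|\sum_{i=1}^n\xi_ig(x_i)\Big|\le Cn^{1-1/m},\tag{14}$$
where $g$ ranges over functions with fixed bounds on their values and Lipschitz constants.

**The laws.** Let $Q\subset H$ be a cube centered at zero with diameter $\theta=1/(4K)$. Let $\gamma>0$ be a small constant, chosen below. Put $\delta=1/\lfloor\sqrt\gamma/\varepsilon\rfloor$, so $\varepsilon\le\sqrt\gamma\,\delta$. Divide $Q$ into $N=\delta^{-m}$ equal subcubes and give them independent uniform signs. Write $\xi(b)$ for the sign at $b$. Draw $b$ uniformly from $Q$, and set
$$X=\sqrt K\,b,\qquad\eta=u+b+\theta\,\xi(b)v .$$
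The feature marginal does not depend on the signs, and $VX=b$ is a feasible comparator.

Suppose $n\le\gamma N$. Using only the sampled features, choose a set $O$ of $\lceil\gamma N\rceil$ subcubes that contains them. The signs outside $O$ are independent of the sample, the signs on $O$, and the output $p$. Regard $p$ as a function of $b$, and put $w=p-u-b$. Both $p$ and $w$ are bounded and $B'$-Lipschitz, where $B'=B\sqrt K+1$.

**A formula for the regret.** For $F$ as in (8) with $C_0s\le1$, the entropy $\Phi_F(q)=\|q-u\|^2/2+F(q-u)$ is smooth. The forecast loss $\langle p-e_y,\nabla\Phi(p)\rangle-\Phi(p)$ is linear in $\Phi$. Also $|G_{\Phi_F}-G_{\Phi_0}|\le\|F\|_\infty$. Put $\Gamma=\mathbb E_b[\xi\langle v,w\rangle]$. For $\Phi_0$, the regret against the action $b$ equals
$$\tfrac12\mathbb E_b\|p-\eta\|^2-\tfrac12\theta^2=\tfrac12\mathbb E_b\|w\|^2-\theta\Gamma .$$
For $\Phi_F$, it is therefore at least
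$$\tfrac12\mathbb E_b\|w\|^2-\theta\Gamma+\mathbb E_b\langle p-\eta,\nabla F(p-u)\rangle-2\|F\|_\infty.\tag{15}$$

**The learner gains little from the signs.** Write $\Gamma=N^{-1}\sum_A\xi_Aw_A$, where $w_A$ is the average of $\langle v,w\rangle$ on the subcube $A$. For the subcubes in $O$, apply (14) at each common offset within the subcubes, and then average over offsets. For the other subcubes, use independence. This gives
$$\mathbb E|\Gamma|\le C\big(\gamma^{1-1/m}\delta+\delta^{m/2}\big).$$
For small $\varepsilon$, it follows that $|\Gamma|\le C\sqrt\gamma\,\delta$ with probability at least $0.9$.

If this bound holds and the learner succeeds, then (15) with $F=0$ gives $\mathbb E_b\|w\|^2=O(\delta)$. Lipschitz continuity then gives $\|w\|_\infty=O(\delta^{1/(m+2)})$. In particular, $\|w\|_\infty$ is at most a quarter of the side of $Q$. Call this last event $\mathcal A$. It is determined by $p$.

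**A loss that exploits the unseen signs.** Condition on the sample, the signs on $O$, and an output $p$ in $\mathcal A$. For every $y\in\frac12Q$, the map $b\mapsto y-w(b)$ sends $Q$ into itself. By Brouwer's theorem, $p(b)-u=y$ for some $b\in Q$.

Put $s=B'\delta$. Choose at least $c_1N$ points $y_i\in\frac12Q$ at mutual distance at least $2C_0s$, where $c_1>0$ does not depend on $\gamma$. For each $i$, choose a subcube $A_i$ containing a preimage of $y_i$. The map $p-u$ sends all of $A_i$ into the ball of radius $s$ around $y_i$. These subcubes are therefore distinct. If $\gamma\le c_1/4$, at least $c_1N/2$ of them lie outside $O$. Keep only those.

Let $F_i(y)=s^2f((y-y_i)/s)$ and $T_i=\mathbb E_b\langle p-\eta,\nabla F_i(p-u)\rangle$. The gradient $\nabla F_i(p-u)$ equals $sv$ on $A_i$ and vanishes on the other kept subcubes. Hence
$$T_i=T_i'-\xi_{A_i}\,\theta s/N,$$
where $T_i'$ does not depend on the signs of the kept subcubes. Condition on all other signs. The events $|T_i|\ge\theta s/N$ are then independent, and each has probability at least $1/2$. With probability $1-o(1)$, at least a third of them occur.

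In that case, take $F=\sum_i\operatorname{sign}(T_i)F_i$. If also $|\Gamma|\le C\sqrt\gamma\,\delta$, then (15) is at least
$$\frac{c_1\theta B'}{6}\,\delta-C\sqrt\gamma\,\delta-O(\delta^2).$$
For a small enough constant $\gamma$ and all small $\varepsilon$, this exceeds $\sqrt\gamma\,\delta\ge\varepsilon$.

Averaged over the signs, the success probability is thus at most $0.1+o(1)$. The same bound holds for some fixed choice of signs. A successful learner therefore needs $n>\gamma N=\Omega_{K,B}(\varepsilon^{-(K-1)})$ labels. ∎
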